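\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\kS}{\mathcal S}
\newcommand{\kV}{\mathcal V}
\newcommand{\kW}{\mathcal W}
\newcommand{\kH}{\mathcal H}
\newcommand{\kJ}{\mathcal J}
\newcommand{\bk}{\mathbf k}
\newcommand{\bl}{\mathbf l}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Phase diagram and global Landau normal form\\ of the mean field Ising model of arbitrary degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
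\maketitle

\begin{abstract}
We consider the mean field Ising model with an external field and interactions of all orders up to $d\ge2$, where the $d$ couplings range over the whole of $\R^d$. Put $n=\lfloor d/2\rfloor+1$. We show that the variational pressure can have global maximizers of orders $2k_1,\dots,2k_r$ if and only if $k_1+\dots+k_r\le n$. Each of the resulting $2^n-1$ regimes is an analytic submanifold homeomorphic to a Euclidean space, and we give its dimension, its closure and a parametrization. The case $d=3$ contains the phase diagram of Can and Dang \cite{CD}. We then prove that a globally defined $C^\infty$ change of the couplings and of the magnetization turns minus the variational pressure into the Landau polynomial of degree $2n$. This also describes the metastable states and the barriers between them. As applications, we list the magnetization fluctuations in every regime and obtain limit laws for one-parameter maximum likelihood estimators in the single phase regimes, under a nondegeneracy condition.
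\end{abstract}

\section{Introduction}\label{sec:intro}
In a mean field Ising model the energy is a function of the magnetization, and the equilibrium phases are the global maximizers of a function of one real variable; see \cite{E85}. With pair interactions only, there are at most two phases and there is one critical point. Interactions among more spins produce triple points, critical end points and critical points of higher order. Near such a critical point the phase diagram is described by Landau's polynomial model \cite{G75}, and singularity theory justifies this description locally \cite{AGV}. The local theory does not say which regimes occur in a given model, or how they fit together far from criticality.

Global answers are known for several families with few parameters. Mukherjee, Son and Bhattacharya \cite{MSB21,MSB25} treated one $p$-spin interaction in a field; see also Osabutey \cite{O24} for $p=3$. Contucci, Mingione and Osabutey \cite{CMO24} treated two and three body interactions without a field. Can and R\"ollin \cite{CR} proved limit theorems for general Hamiltonians, taking the maximizers and their orders as input, and worked out examples with three, four and six spin interactions. For the Curie--Weiss--Potts model, K\"ulske and Mei{\ss}ner \cite{KM} described stable and metastable phases by means of singularity theory. The work closest to ours is that of Can and Dang \cite{CD}. They let all three couplings of the cubic model vary and proved that the maximizer is unique and nondegenerate outside one coexistence surface and the critical curve that bounds it.

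The proof in \cite{CD} compares the heights of two branches of local maxima. In higher degree many branches compete, and we know of no description of the whole parameter space for any $d\ge4$. We give one for every $d$. We also show that Landau's polynomial is an exact normal form on the whole parameter space, which strengthens the result of \cite{CD} even for $d=3$.

\paragraph{The model and free energy.}
Fix $d\ge2$ and put
\[
n=\lfloor d/2\rfloor+1,\qquad\text{so that } d\in\{2n-2,\,2n-1\}.
\]
For $\theta\in\R^d$ and $\sigma\in\{-1,+1\}^N$, let
\begin{equation}
m_N=\frac1N\sum_{i=1}^N\sigma_i,\qquad
u_\theta(m)=\sum_{j=1}^d\frac{\theta_j}{j}m^j,\qquad
\mu_{N,\theta}(\sigma)=\frac{e^{Nu_\theta(m_N)}}{Z_N(\theta)},
\end{equation}
where $Z_N(\theta)$ is the normalizing constant. Thus $\theta_1$ is the external field and $\theta_j$ is the $j$-body coupling. The cubic model is the case $d=3$, $\theta=(h,J,K)$. It is classical \cite{E85} that $N^{-1}\log Z_N(\theta)$ converges to
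\begin{equation}
p(\theta)=\max_{m\in[-1,1]}\phi_\theta(m),\qquad \phi_\theta=u_\theta-I,
\end{equation}
where
\[
I(m)=\frac{1-m}2\log\frac{1-m}2+\frac{1+m}2\log\frac{1+m}2 .
\]
As in \cite{CR,CD}, a global maximizer is \emph{$2k$-regular} if it is a zero of $p(\theta)-\phi_\theta$ of order exactly $2k$. We say that $\theta$ has \emph{type} $\bk=(k_1,\dots,k_r)$ if the global maximizers are $m_1<\dots<m_r$ and $m_i$ is $2k_i$-regular. Write
\[
\kS_\bk=\{\theta\in\R^d:\theta\text{ has type }\bk\},\qquad
|\bk|=k_1+\dots+k_r,\qquad q(\bk)=2|\bk|-r-1 .
\]
The phase diagram is the partition of $\R^d$ into the sets $\kS_\bk$.

\paragraph{Main result: the phase diagram in every degree.}
For types $\bk=(k_1,\dots,k_r)$ and $\bl=(l_1,\dots,l_s)$, write $\bk\preceq\bl$ if there is a nondecreasing map $\pi:\{1,\dots,r\}\to\{1,\dots,s\}$ such that
\begin{equation}\label{order}
\sum_{i:\,\pi(i)=j}k_i\le l_j\qquad\text{for all }j.
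\end{equation}
So $\bl$ is obtained from $\bk$ by merging neighboring phases, raising orders and inserting new phases.

We parametrize the couplings by points in a strip. A \emph{configuration} $\zeta$ is an unordered list of $n$ points $(z_i,y_i)\in(-1,1)\times\R$, with repetitions allowed. We always number the points so that $y_1\le\dots\le y_n$, and we set $y_0=0$. Let $\kH_z$ be the Hermite polynomial of degree at most $2n-1$ that interpolates $I$ at the nodes $z_1,z_1,\dots,z_n,z_n$. Define
\begin{equation}\label{Pzeta}
P_\zeta=\kH_z-\sum_{j=0}^{n-1}(y_{j+1}-y_j)\,\omega_j^2,
\qquad \omega_j(m)=\prod_{i=1}^j(m-z_i),\quad\omega_0=1 .
\end{equation}
Let $\kW_d$ be the space of configurations with $y_1=0$ and $\deg\kH_z\le d$. The condition on the degree is void for odd $d$ and is one equation in $z$ for even $d$.

\begin{theorem}[Phase diagram in degree $d$]\label{thm:phase}
Let $d\ge2$.
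\begin{enumerate}
\item[(a)] \emph{Regimes.} The set $\kS_\bk$ is nonempty if and only if $|\bk|\le n$. There are thus exactly $2^n-1$ regimes.

\item[(b)] \emph{Geometry.} If $|\bk|\le n$ and $q=q(\bk)$, then $\kS_\bk$ is a real analytic submanifold of codimension $q$, homeomorphic to $\R^{d-q}$. Locally it is the graph of an analytic function expressing $\theta_1,\dots,\theta_q$ through the other couplings.

\item[(c)] \emph{Closures.} For every $\bk$ with $|\bk|\le n$, we have $\overline{\kS_\bk}=\bigcup_{\bl\succeq\bk}\kS_\bl$.

\item[(d)] \emph{Parametrization.} The relation $u_\theta=P_\zeta-P_\zeta(0)$ defines a homeomorphism $\zeta\mapsto\theta$ from $\kW_d$ onto $\R^d$. The global maximizers of $\phi_\theta$ are the $z_i$ with $y_i=0$. Such a maximizer is $2k$-regular when the point $(z_i,0)$ occurs exactly $k$ times in $\zeta$.

\item[(e)] \emph{Transitions in the field.} Fix $\theta_2,\dots,\theta_d$. At most $n-1$ values of $\theta_1$ give more than one global maximizer. There is at least one such value if and only if $u_\theta''(m)>(1-m^2)^{-1}$ for some $m\in(-1,1)$.
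\end{enumerate}
\end{theorem}

In short, the equilibrium phases are the lowest points of a configuration of $n$ points. For $d=3$ the types are $(1)$, $(1,1)$ and $(2)$. By (b) and (e), $\kS_{(1,1)}$ is the graph of an analytic function $h=S(K,J)$ over the region $J>\min_m\{(1-m^2)^{-1}-2Km\}$. By (c), its closure is $\kS_{(1,1)}\cup\kS_{(2)}$. By (d), the curve $\kS_{(2)}$ is given by the cubic Taylor polynomials of $I$ at the points of $(-1,1)$. For $K>0$ these statements are \cite[Theorem~1.1]{CD}. Part (d) also puts the surface, which is defined implicitly there, in closed form. With $z_1<z_2$ and $v_i=\atanh z_i$, it reads
\[
K=\frac{3(v_1+v_2)}{(z_2-z_1)^2}-\frac{6(I(z_2)-I(z_1))}{(z_2-z_1)^3},\quad
J=\frac{v_2-v_1}{z_2-z_1}-K(z_1+z_2),\quad h=v_1-Jz_1-Kz_1^2 .
\]
For $d=4$ there are seven regimes:
\begin{center}
\begin{tabular}{llc}
type & regime & dimension\\ \hline
$(1)$ & regular single phase & 4\\
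$(1,1)$ & two phases & 3\\
$(1,1,1)$ & three phases & 2\\
$(2)$ & critical points & 2\\
$(1,2)$ and $(2,1)$ & critical end points & 1\\
$(3)$ & the tricritical point $\theta=(0,1,0,1/3)$ & 0
\end{tabular}
\end{center}
The theorem concerns the full space $\R^d$. A subfamily in which some couplings are frozen inherits the bound $|\bk|\le n$, but we make no claim about the topology of its regimes.

\paragraph{Main result: the global Landau normal form.}
Our second theorem describes the entire function $\phi_\theta$.

\begin{theorem}[Global normal form]\label{thm:landau}
Let $d\ge2$. There are $C^\infty$ functions $a_0,\dots,a_{2n-2}:\R^d\to\R$ and $x:\R^d\times(-1,1)\to\R$, with $\partial_mx>0$, such that
\begin{equation}\label{normalform}
-\phi_\theta(m)=x(\theta,m)^{2n}+\sum_{j=0}^{2n-2}a_j(\theta)\,x(\theta,m)^j
\end{equation}
for all $\theta\in\R^d$ and $m\in(-1,1)$, and the following hold.
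\begin{enumerate}
\item[(a)] The range of $x(\theta,\cdot)$ contains all real critical points of the polynomial $x^{2n}+\sum_ja_j(\theta)x^j$.
\item[(b)] If $d$ is even, $(a_1,\dots,a_{2n-2})$ is a diffeomorphism of $\R^d$ onto $\R^d$. If $d$ is odd, the same is true of $(a_1,\dots,a_{2n-2},\theta_d)$.
\end{enumerate}
\end{theorem}

Thus the stationary points of $-\phi_\theta$ and of the polynomial correspond one to one, with the same ordering, multiplicities and values. One diffeomorphism carries all coexistence, critical and spinodal sets onto those of Landau's family, multiplied by a line when $d$ is odd. It also preserves the height of every free energy barrier. In the cubic model, for instance, each plane $K=\mathrm{const}$ is a smooth copy of the whole cusp family $x^4+a_2x^2+a_1x$.

\paragraph{Fluctuation of the magnetization and of the estimators.}
The passage from maximizers to limit laws goes back to Ellis and Newman \cite{EN78} and Ellis, Newman and Rosen \cite{ENR80}, and for estimators to Comets and Gidas \cite{CG91}. General quantitative versions are in \cite{CR}. Theorem~\ref{thm:phase} determines which of these laws occur in degree $d$. The fluctuation scales of the magnetization within a phase are exactly $N^{-1/(2k)}$ for $1\le k\le n$. On $\kS_{(k)}$, which has codimension $2k-2$, the field is estimated at rate $N^{1-1/(2k)}$ when the other couplings are known.

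\paragraph{Proof strategy and organization.}
Section~\ref{sec:phase} proves Theorem~\ref{thm:phase}. Since $I^{(2n)}>0$, the interpolant $\kH_z$ lies below $I$; this is a basic fact from the theory of Chebyshev systems \cite{KS}. We combine it with a familiar way of writing a nonnegative polynomial as a sum of squares: subtract the minimum, divide by a square, and repeat (compare \cite{MSS}). A related topological result for closed convex curves is Shapiro's theorem that their discriminants are homeomorphic \cite{Sh}.

Section~\ref{sec:landau} proves Theorem~\ref{thm:landau}. Its local version is the versality theorem, and we use the standard homotopy method behind that theorem \cite{AGV}. To pass from local to global, we construct a flow on the parameters that rescales all complex critical values. The main step is to show that bounded critical values force bounded parameters. For polynomials this is the classical properness of the Lyashko--Looijenga map \cite{L74}; here it must be proved for functions with branch cuts. Section~\ref{sec:fluct} contains the applications.

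\paragraph{Notation.}
Primes denote derivatives in the variable $m$ (or $x$, or $z$), and zeros are counted with multiplicity. We write $\Sym^j(X)$ for the quotient of $X^j$ by permutations. If $X$ is homeomorphic to $\C$, then $\Sym^j(X)$ is homeomorphic to $\R^{2j}$, by the correspondence between roots and coefficients of a monic polynomial. The open upper half-plane is $\HH$, and $\Rightarrow$ is convergence in law.

\section{The phase diagram}\label{sec:phase}
\subsection{Stationary points and regularity}
We have $I'=\atanh$ and
\begin{equation}\label{derivI}
I^{(j)}(m)=\frac{(j-2)!}{2}\left[\frac1{(1-m)^{j-1}}+\frac{(-1)^j}{(1+m)^{j-1}}\right],\qquad j\ge2 .
\end{equation}
Hence $I^{(2n)}\ge(2n-2)!>0$, and $I^{(2n-1)}$ increases from $-\infty$ to $+\infty$ on $(-1,1)$.

\begin{lemma}\label{lem:rolle}
For every $\theta\in\R^d$, the global maximizers of $\phi_\theta$ lie in $(-1,1)$, and $\theta$ has a type $\bk$ with $|\bk|\le n$. Moreover, $\phi_\theta''$ has at most $2n-2$ zeros in $(-1,1)$.
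\end{lemma}
\begin{proof}
The endpoints are excluded because $\phi_\theta'\to\mp\infty$ as $m\to\pm1$. Since $d<2n$, we have $\phi_\theta^{(2n)}=-I^{(2n)}<0$. By Rolle's theorem, $p(\theta)-\phi_\theta$ has at most $2n$ zeros and $\phi_\theta''$ has at most $2n-2$. The zeros of the nonnegative function $p(\theta)-\phi_\theta$ have even order.
\end{proof}

For $z\in(-1,1)^n$, let $I[z,z]$ be the divided difference of $I$ at $z_1,z_1,\dots,z_n,z_n$, and let $I[z,z,m]$ be the one with the additional node $m$. Then $I[z,z]$ is the coefficient of $m^{2n-1}$ in $\kH_z$, and
\begin{equation}\label{remainder}
I(m)-\kH_z(m)=I[z,z,m]\,\omega_n(m)^2 .
\end{equation}
By the Hermite--Genocchi formula, a divided difference at $j+1$ nodes is the average of $I^{(j)}/j!$ over the convex combinations of the nodes, with weights uniform on the simplex. Therefore
\begin{equation}\label{positive}
I[z,z,m]>0,\qquad I[z,z]\text{ is strictly increasing in each }z_i,
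\end{equation}
and $I[z,z]\to\pm\infty$ when all the $z_i$ tend to $\pm1$.

\subsection{The parametrization}
In \eqref{Pzeta}, the polynomial $\omega_j$ has a nonzero coefficient, for $j\ge1$, only if $y_j<y_{j+1}$. So $P_\zeta$ does not depend on how points of equal height are numbered. It is continuous on each of the finitely many closed sets of ordered lists on which the ordering of the heights is fixed. Hence $\zeta\mapsto P_\zeta$ is continuous.

\begin{proposition}\label{prop:param}
The map $\zeta\mapsto P_\zeta$ is a homeomorphism from $\Sym^n((-1,1)\times\R)$ onto the space of real polynomials of degree at most $2n-1$. The minimum of $I-P_\zeta$ on $[-1,1]$ is $y_1$. The zeros of $I-P_\zeta-y_1$ are the $z_i$ with $y_i=y_1$, and each index $i$ contributes $2$ to the order of the zero.
\end{proposition}

\begin{proof}
Call a function \emph{steep} if it is continuous on $[-1,1]$, analytic on $(-1,1)$, and its derivative tends to $\pm\infty$ at $\pm1$. A steep function $g$ attains its minimum only at interior points. If $z$ is such a point, then $(g-g(z))/(m-z)^2$ is nonnegative and steep.

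\emph{Surjectivity.} Let $\deg P\le2n-1$. Starting from $g_0=I-P$, define for $j=0,\dots,n-1$
\begin{equation}\label{recursion}
t_j=\min g_j,\qquad z_{j+1}=\text{a minimizer of }g_j,\qquad g_{j+1}=\frac{g_j-t_j}{(m-z_{j+1})^2}.
\end{equation}
Then $t_j\ge0$ for $j\ge1$, and
\[
I-P=\sum_{j=0}^{n-1}t_j\omega_j^2+g_n\omega_n^2 .
\]
The polynomial $P+\sum_jt_j\omega_j^2$ has degree at most $2n-1$ and interpolates $I$ at the zeros of $\omega_n^2$. It is therefore $\kH_z$. With $y_i=t_0+\dots+t_{i-1}$ we obtain $P=P_\zeta$.

\emph{The minimizers.} Now fix $\zeta$. For $0\le j<n$ put
\begin{equation}\label{gj}
\tilde g_j=\sum_{i=j}^{n-1}(y_{i+1}-y_i)\frac{\omega_i^2}{\omega_j^2}+I[z,z,m]\frac{\omega_n^2}{\omega_j^2}.
\end{equation}
By \eqref{remainder}, $\tilde g_0=I-P_\zeta$. Let $l$ be the largest index with $y_l=y_{j+1}$. Then
\begin{equation}\label{factor}
\tilde g_j-(y_{j+1}-y_j)=\frac{\omega_l^2}{\omega_j^2}
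\left(\sum_{i=l}^{n-1}(y_{i+1}-y_i)\frac{\omega_i^2}{\omega_l^2}+I[z,z,m]\frac{\omega_n^2}{\omega_l^2}\right).
\end{equation}
All terms in the bracket are nonnegative. If $l<n$, the first is the positive constant $y_{l+1}-y_l$. If $l=n$, the bracket is $I[z,z,m]>0$. So $\tilde g_j$ has minimum $y_{j+1}-y_j$ on $(-1,1)$, attained exactly at $z_{j+1},\dots,z_l$. The case $j=0$ gives the assertions about $I-P_\zeta$.

\emph{Injectivity.} We claim that the recursion \eqref{recursion}, applied to $P_\zeta$, returns $\zeta$ whichever minimizers are chosen. Suppose that its first $j$ points are the first $j$ points of $\zeta$ in some admissible numbering. Then $g_j=\tilde g_j$. By \eqref{factor}, the next point is one of the lowest remaining points of $\zeta$, and we may give it the number $j+1$. The claim follows by induction, so $P_\zeta$ determines $\zeta$.

We have a continuous bijection between two spaces homeomorphic to $\R^{2n}$. By invariance of domain it is a homeomorphism.
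\end{proof}

\subsection{The regimes and completion of the proof}
\begin{proposition}\label{prop:manifold}
Let $\theta^0\in\kS_\bk$ and $q=q(\bk)$. Near $\theta^0$, the set $\kS_\bk$ is the graph of an analytic function expressing $\theta_1,\dots,\theta_q$ through $\theta_{q+1},\dots,\theta_d$.
\end{proposition}

\begin{proof}
Note that $q\le2n-2\le d$. Let $m_1^0<\dots<m_r^0$ be the maximizers at $\theta^0$. Choose small disjoint open intervals $\kJ_i\ni m_i^0$. For $\theta$ near $\theta^0$, all global maximizers lie in $\bigcup_i\kJ_i$, and $\phi_\theta^{(2k_i)}<0$ on $\kJ_i$. Also, $\phi_\theta^{(2k_i-1)}$ has a unique zero $m_i(\theta)\in\kJ_i$, which is analytic in $\theta$. We claim that such a $\theta$ has type $\bk$ if and only if
\begin{equation}\label{equations}
\begin{aligned}
\phi_\theta^{(j)}(m_i(\theta))&=0 &&(1\le i\le r,\ 1\le j\le 2k_i-2),\\
\phi_\theta(m_i(\theta))-\phi_\theta(m_1(\theta))&=0 &&(2\le i\le r).
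\end{aligned}
\end{equation}
Sufficiency follows from Taylor's formula on each $\kJ_i$. Conversely, let $\theta$ have type $\bk$. By Rolle's theorem, $p(\theta)-\phi_\theta$ has at most $2k_i$ zeros in $\kJ_i$. It has $2|\bk|$ zeros in all, hence exactly $2k_i$ in $\kJ_i$. There are only $r$ distinct zeros, so each $\kJ_i$ contains exactly one. This zero has order $2k_i$ and must be $m_i(\theta)$, which gives \eqref{equations}.

The system \eqref{equations} has $q$ equations. At $\theta^0$ the derivatives of $\phi_{\theta^0}$ of orders $1,\dots,2k_i-1$ vanish at $m_i^0$. So the differentials of the left sides in a direction $\eta\in\R^d$ are
\[
u_\eta^{(j)}(m_i^0)\qquad\text{and}\qquad u_\eta(m_i^0)-u_\eta(m_1^0).
\]
If all of them vanish, then $u_\eta-u_\eta(m_1^0)$ has at least $\sum_i(2k_i-1)=q+1$ zeros. If also $\eta_j=0$ for $j>q$, this forces $\eta=0$. The Jacobian in $\theta_1,\dots,\theta_q$ is thus invertible, and the analytic implicit function theorem applies.
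\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
\emph{Part} (d). Since $p$ is continuous, $\theta\mapsto u_\theta-p(\theta)$ is a homeomorphism from $\R^d$ onto the set of polynomials $P$ with $\deg P\le d$ and $\min(I-P)=0$. The sum in \eqref{Pzeta} has degree at most $2n-2\le d$. So Proposition~\ref{prop:param} identifies this set with $\kW_d$. The identity $p(\theta)-\phi_\theta=I-P_\zeta$ then gives the maximizers and their orders.

\emph{Parts} (a) \emph{and} (b). The bound $|\bk|\le n$ is in Lemma~\ref{lem:rolle}. There are $2^{j-1}$ types with $|\bk|=j$, hence $2^n-1$ with $|\bk|\le n$. Fix one of them. By Proposition~\ref{prop:manifold}, it remains to show that $\kS_\bk$ is homeomorphic to $\R^{d-q(\bk)}$. For $d=2n-1$, part (d) identifies $\kS_\bk$ with
\begin{equation}\label{cell}
\{-1<m_1<\dots<m_r<1\}\times\Sym^{n-|\bk|}\big((-1,1)\times(0,\infty)\big).
\end{equation}
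This is homeomorphic to a Euclidean space of dimension $r+2n-2|\bk|=d-q(\bk)$.

For $d=2n-2$ we must impose $I[z,z]=0$. Let $s\in\R$ act on $\kW_{2n-1}$ by the shift
\[
(z_i,y_i)\mapsto(\tanh(s+\atanh z_i),\,y_i),
\]
which preserves types. By \eqref{positive}, $I[z,z]$ increases strictly from $-\infty$ to $+\infty$ along each orbit. So there is a unique shift that takes a given $\zeta$ into $\kW_{2n-2}$, and it depends continuously on $\zeta$. On \eqref{cell} the same is true for the condition $m_1=0$. Hence $\kS_\bk$ is homeomorphic to the part of \eqref{cell} where $m_1=0$, which is a Euclidean space of one dimension less.

\emph{Part} (c). Let configurations of type $\bk$ converge in $\kW_d$ to one of type $\bl$. Along a subsequence, their $i$-th distinct point on the axis $y=0$ converges to the $\pi(i)$-th such point of the limit. The map $\pi$ is nondecreasing and satisfies \eqref{order}.

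Conversely, let $\zeta\in\kW_d$ have type $\bl$, and let $\pi$ satisfy \eqref{order}. Split the $j$-th point of $\zeta$ on the axis into nearby distinct points on the axis, with multiplicities $k_i$, $i\in\pi^{-1}(j)$, in this order. Move the remaining copies slightly upward. If $d$ is even, apply the small shift that restores $I[z,z]=0$. This gives configurations of type $\bk$ in $\kW_d$ arbitrarily close to $\zeta$.

\emph{Part} (e). The function $\phi''=\phi_\theta''$ does not depend on $\theta_1$. Let $m$ and $m'$ be global maximizers for fields $\theta_1<\theta_1'$. Adding the two maximality inequalities gives $m\le m'$, and stationarity excludes $m=m'$. So the closed intervals spanned by the maximizers are disjoint for different fields. If such an interval is not a point, then $\phi''\le0$ at its ends and $\phi''>0$ somewhere inside. It therefore contains two zeros of $\phi''$. By Lemma~\ref{lem:rolle}, there are at most $n-1$ such intervals.

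If $\phi''\le0$ everywhere, then $\phi_\theta$ is strictly concave and the maximizer is unique. Conversely, suppose that the maximizer is unique for every $\theta_1$. It is then continuous in $\theta_1$ and tends to $\pm1$ as $\theta_1\to\pm\infty$. Every point of $(-1,1)$ is thus a maximizer for some field, so $\phi''\le0$ everywhere.
\end{proof}

\section{The Landau normal form}\label{sec:landau}
Let $\kV$ be the space of real polynomials of degree at most $2n-2$, with any norm. Define
\[
R(m)=\sum_{j\ge n}\frac{m^{2j}}{2j(2j-1)},\qquad
G(m)=\int_0^ms^{2n-2}\atanh(s/2)\,ds,\qquad E=R+G,
\]
and, for $Q,A\in\kV$,
\[
F_Q=E+Q,\qquad L_A(x)=x^{2n}+A(x).
\]
The Taylor series of $I$ shows that $I-R\in\kV$. Hence
\begin{equation}\label{split}
-\phi_\theta=R-\kappa m^{2n-1}+Q_\theta,\qquad Q_\theta\in\kV,\quad\kappa=\frac{\theta_{2n-1}}{2n-1},
\end{equation}
with $\kappa=0$ for even $d$. We first transform \eqref{split} into the family $F_Q$, and then $F_Q$ into $L_A$. The auxiliary term $G$ prevents complex critical points from escaping to infinity.

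\subsection{Equivalent families}
Consider a smooth family $(f_\eta)$ of real functions on an open interval. Call it \emph{tame} if every $f_\eta$ has a critical point, and the critical points stay in a compact subinterval when $\eta$ stays in a compact set. The \emph{core} $\Sigma(f_\eta)$ is the convex hull of the critical points. In a tame family, an open interval containing $\Sigma(f_{\eta_0})$ contains $\Sigma(f_\eta)$ for all $\eta$ near $\eta_0$. The family $(L_A)$ on $\R$ is tame. So is every family on $(-1,1)$ for which $f_\eta'-\atanh$ is bounded, locally uniformly in $\eta$.

For two tame families with the same parameter, write $f_\eta\sim g_\eta$ if the following holds. Every $\eta_0$ has a neighborhood $U$, an open interval $\kJ$ and a smooth function $x$ on $U\times\kJ$, with $\partial_mx>0$, such that for $\eta\in U$
\[
\Sigma(f_\eta)\subset\kJ,\qquad f_\eta=g_\eta\circ x(\eta,\cdot)\ \text{ on }\kJ,\qquad x(\eta,\Sigma(f_\eta))=\Sigma(g_\eta).
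\]
This relation is transitive, since such maps can be composed after shrinking $U$ and $\kJ$.

\begin{lemma}\label{lem:flow}
Let $(f_{t,\eta})$, $0\le t\le t_1$, be a tame family. If $\partial_tf+vf'=0$ for a smooth function $v(t,\eta,m)$, then $f_{0,\eta}\sim f_{t_1,\eta}$.
\end{lemma}
\begin{proof}
Along a solution of $\dot m=v(t,\eta,m)$, the value of $f$ is constant and $\frac d{dt}f'=-v'f'$. So a solution that starts at a critical point remains critical. By tameness it exists on all of $[0,t_1]$. The same holds backward from time $t_1$. Solutions do not cross, so the flow from time $0$ to time $t_1$ is defined on $\Sigma(f_{0,\eta})$ and maps it onto $\Sigma(f_{t_1,\eta})$. This flow has an open domain in $(\eta,m)$, on which it is smooth with positive derivative in $m$.
\end{proof}

We use Weierstrass division in the following form. Let $D\subset\C$ be a simply connected domain, symmetric about $\R$. Let $f_\eta,g_\eta$ be holomorphic on $D$, real on $D\cap\R$, and jointly analytic in $(\eta,m)$. Suppose that each $f_\eta'$ has exactly $l$ zeros in $D$. Then there is a unique decomposition
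\begin{equation}\label{division}
g_\eta=W_\eta+v_\eta f_\eta',
\end{equation}
where $W_\eta$ is a real polynomial of degree less than $l$ and $v_\eta$ is holomorphic on $D$. Both are jointly analytic. Indeed, $W_\eta$ is the Hermite interpolant of $g_\eta$ at the zeros of $f_\eta'$. The power sums of these zeros, and then $W_\eta$ and $v_\eta$, are given by Cauchy integrals over a contour that can be kept fixed locally in $\eta$.

\begin{proposition}\label{prop:moser}
There is a $C^\infty$ diffeomorphism $(\kappa,Q)\mapsto(\kappa,\chi_\kappa(Q))$ of $\R\times\kV$ onto itself such that $\chi_\kappa(Q+c)=\chi_\kappa(Q)+c$ for constants $c$, and
\[
R-\kappa m^{2n-1}+Q\ \sim\ F_{\chi_\kappa(Q)} .
\]
\end{proposition}

\begin{proof}
For $\eta=(s,\kappa,Q)$ put $f_\eta=R+sG-(1-s)\kappa m^{2n-1}+Q$. This is a tame family on $(-1,1)$. The function $G$ is even, with nonnegative Taylor coefficients and radius of convergence $2$. By \eqref{derivI}, $f_\eta^{(2n)}>0$ for all $s$ in an open interval containing $[0,1]$, and we restrict $s$ to that interval. Then $f_\eta'$ has at most $2n-1$ zeros in $(-1,1)$. We construct smooth $W_\eta\in\kV$ and $v_\eta(m)$, not depending on the constant term of $Q$, such that
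\begin{equation}\label{homological}
G+\kappa m^{2n-1}+W_\eta+v_\eta f_\eta'=0\ \text{ on }(-1,1),\qquad \|W_\eta\|\le C(1+|\kappa|),
\end{equation}
with $C$ independent of $\eta$. It suffices to do this for $Q(0)=0$.

Fix $\eta_0$. Choose a thin open rectangle $D$ in the unit disc, symmetric about $\R$, that contains the real zeros of $f_{\eta_0}'$ and whose closure lies in the disc and contains no other zeros. For $\eta$ near $\eta_0$, the function $f_\eta'$ has the same number of zeros in $D$ and none in $(-1,1)\setminus D$. Apply \eqref{division} to $-G-\kappa m^{2n-1}$. This gives the equation in \eqref{homological} on $D$, and the equation itself extends $v_\eta$ smoothly to $(-1,1)$.

At $\eta_0$ all interpolation nodes lie in $[-1,1]$. Newton's interpolation formula then bounds $\|W_{\eta_0}\|$ by a fixed multiple of the $C^{2n-2}[-1,1]$ norm of $G+\kappa m^{2n-1}$. Hence the bound in \eqref{homological} holds near $\eta_0$, with a constant independent of $\eta_0$. Both conditions in \eqref{homological} are preserved by convex combinations, so a partition of unity in $\eta$ completes the construction.

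By the bound, the equation $dQ/ds=W_{(s,\kappa,Q)}$ can be solved over $[0,1]$, forward and backward, from any initial value. Let $\chi_\kappa$ be its flow from $s=0$ to $s=1$. Now apply Lemma~\ref{lem:flow} to $f_{(s,\kappa,Q(s))}$.
\end{proof}

\subsection{Critical values in the cut plane}
The function $E$ is holomorphic on $\Omega=\C\setminus\{t\in\R:|t|\ge1\}$, and
\begin{equation}\label{Eprime}
E'(m)=\atanh m+m^{2n-2}\atanh(m/2)-\sum_{j=1}^{n-1}\frac{m^{2j-1}}{2j-1}.
\end{equation}
On the real axis we use boundary values from $\HH$. Put $B=\{\pm1,\pm2\}$ and $\beta=\pi/(4n-2)$. The following facts are read off from \eqref{Eprime} and $\atanh m=\frac12[\log(1+m)-\log(1-m)]$. The statements about $E$ follow from those about $E'$ by integration.
\begin{enumerate}
\item[(E1)] $E$ is continuous on $\overline\HH$, and $E'$ is continuous on $\overline\HH\setminus B$. As $m\to b\in B$, we have $\re E'\to\operatorname{sign}(b)\,\infty$, while $\im E'$ stays bounded.

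\item[(E2)] For $t\in\R\setminus B$,
\[
\im E'(t)=\tfrac\pi2\big(\mathbf 1_{|t|>1}+t^{2n-2}\mathbf 1_{|t|>2}\big).
\]
Hence $\im E(t)\ne0$ for $|t|>1$, and $|t|^{2n-1}\le C(1+|\im E(t)|)$ on $\R$.

\item[(E3)] As $m\to\infty$ in $\overline\HH$, we have $E'(m)/m^{2n-2}\to i\pi/2$ and $E(m)/m^{2n-1}\to i\beta$.

\item[(E4)] On $\overline\HH$,
\begin{align*}
|E'(m)|&\le C\big(1+|m|^{2n-2}+\dist(m,B)^{-1/2}\big),\\
|E(m)-E(\tilde m)|&\le C\big(1+|m-\tilde m|\,(1+|m|+|\tilde m|)^{2n-2}\big).
\end{align*}
\end{enumerate}

\begin{lemma}\label{lem:count}
For every $Q\in\kV$, the function $F_Q'$ has exactly $2n-1$ zeros in $\Omega$. They stay in a compact subset of $\Omega$ when $Q$ is bounded. If $F_Q(\pm1)>0$, then $F_Q$ has exactly $2n$ zeros in $\Omega$.
\end{lemma}

\begin{proof}
Comparison of Taylor series gives
\[
\frac{E'(m)}{m^{2n-1}}=\int_0^1\frac{s^{2n-2}+\mathbf 1_{s<1/2}}{1-s^2m^2}\,ds .
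\]
Since $E(m)=\int_0^1mE'(tm)\,dt$, the function $E(m)/m^{2n}$ is also an integral of $(1-s^2m^2)^{-1}$ against a nonzero positive measure on $(0,1)$. Such an integral has no zero in $\Omega$. It is positive when $m^2$ is real, and otherwise its imaginary part has the sign of $\im m^2$. This proves both counts for $Q=0$.

The zeros are symmetric about $\R$, so we look at those in $\overline\HH$. For bounded $Q$, the zeros of $F_Q'$ stay away from $\infty$ by (E3), from $B$ by (E1), and from the rest of the cuts by (E2). By the argument principle their number is locally constant in $Q$, hence constant.

If $F_Q(\pm1)>0$, then $F_{sQ}(\pm1)>0$ for $0\le s\le1$, because $E(\pm1)>0$. By (E1)--(E3), the zeros of $F_{sQ}$ stay in a compact subset of $\Omega$. Their number is therefore independent of $s$.
\end{proof}

By Lemma~\ref{lem:count}, the largest modulus of a critical value,
\[
M(Q)=\max\{|F_Q(c)|:\ c\in\Omega,\ F_Q'(c)=0\},
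\]
is a continuous function on $\kV$.

\begin{lemma}\label{lem:zero}
We have $M(Q)=0$ if and only if $Q=0$.
\end{lemma}
\begin{proof}
The only critical point of $E$ is $0$, so $M(0)=0$. Suppose that $M(Q)=0$. The minimum of $F_Q$ on $[-1,1]$ is attained only at interior critical points, so it equals $0$ and $F_Q(\pm1)>0$. If $F_Q$ has $l$ distinct critical points in $\Omega$, it has at least $2n-1+l$ zeros. Lemma~\ref{lem:count} gives $l=1$. Thus $F_Q$ has a zero $c\in(-1,1)$ of order $2n$. Then $E^{(2n-1)}(c)=0$, and so $c=0$, since $E^{(2n-1)}$ is odd and strictly increasing. It follows that $Q=F_Q-E$ vanishes to order $2n$ at $0$, so $Q=0$.
\end{proof}

\begin{proposition}[Properness]\label{prop:proper}
We have $M(Q)\to\infty$ as $\|Q\|\to\infty$.
\end{proposition}

\begin{proof}
Suppose that $\|Q\|\to\infty$ along a sequence on which $M(Q)$ is bounded. We omit the index of the sequence and pass to subsequences freely. Write $Q=\sum_jb_jm^j$ and $F=F_Q$.

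Since $\min_{[-1,1]}F$ is a critical value, $\min_{[-1,1]}Q$ is bounded. Consequently
\begin{equation}\label{maxQ}
\max_{[-1,1]}Q\to+\infty,\qquad |b_0|\le C+\sum_{j\ge1}|b_j| .
\end{equation}

\emph{Step 1: the leading coefficient is negative and dominant.} Put
\[
\lambda=\max_{1\le j\le2n-2}|b_j|^{1/(2n-1-j)} .
\]
By \eqref{maxQ}, $\lambda\to\infty$ and $b_0=O(\lambda^{2n-2})$. We may assume that $b_j\lambda^{j+1-2n}\to\beta_j\in\R$ for each $j\ge1$, where $\max_j|\beta_j|=1$. By (E3),
\[
\lambda^{1-2n}F(\lambda z)\to g(z):=i\beta z^{2n-1}+\sum_{j=1}^{2n-2}\beta_jz^j
\]
locally uniformly on $\HH$. By Hurwitz's theorem, each zero of $g'$ in $\HH$ is a limit of points $c/\lambda$ with $F'(c)=0$. As $M(Q)$ is bounded, each zero of $g'$ in $\HH$ is a zero of $g$.

Let $l$ be the least index with $\beta_l\ne0$, and put $e=2n-1-l\ge1$. Consider the polynomials
\[
icz^e+T(z),\qquad c>0,\quad T\text{ real},\quad\deg T<e,\quad \beta_lT(0)>0 .
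\]
They form a convex set, all have degree $e$, and none has a real zero. So they all have the same number $\nu$ of zeros in $\HH$. The set contains $g/z^l$, $g'/z^{l-1}$ and $iz^e+\beta_l$.

Each zero of $g'$ in $\HH$ is a zero of $g$ of higher multiplicity, so $\nu=0$. All zeros of $iz^e+\beta_l$ therefore lie in the open lower half-plane. For $e\ge2$ this is impossible, because their sum is $0$. Hence $e=1$. The only zero is then $i\beta_l$, so $\beta_l=-1$. We have shown that
\begin{equation}\label{dominant}
\lambda^{1-2n}Q(\lambda z)\to-z^{2n-2}\quad\text{coefficientwise}.
\end{equation}

\emph{Step 2: rescaling at the maximum of $Q$.} By \eqref{dominant}, $b_{2n-2}/\lambda\to-1$. So $Q$ eventually attains its maximum over $\R$ at some point $t$, and $Q'(t)=0$ gives $t=o(\lambda)$. Define $\rho\ge0$ by $\rho^{2n-1}=|F(t)|$. We claim that
\begin{equation}\label{scales}
\rho\to\infty,\qquad t=O(\rho),\qquad \rho=o(\lambda).
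\end{equation}
Indeed, $\im F(t)=\im E(t)$, so (E2) gives $|t|\le C(1+\rho)$. If $\rho$ were bounded along a subsequence, then $t$, $E(t)$ and $Q(t)$ would be bounded there, contrary to \eqref{maxQ}. The last relation follows from $t=o(\lambda)$, (E3) and \eqref{dominant}.

Choose $\ell>0$ so that the largest modulus of a coefficient of the polynomial
\[
z\mapsto\rho^{1-2n}\big(Q(t+\ell z)-Q(t)\big)
\]
is $1$. Its leading coefficient gives $(\ell/\rho)^{2n-2}\le\rho/|b_{2n-2}|\to0$, so $\ell=o(\rho)$. We may assume that this polynomial converges to a nonzero real polynomial $T$. Then $T\le0=T(0)$ on $\R$. We may also assume that $(b-t)/\ell$ has a limit in $[-\infty,\infty]$ for each $b\in B$.

Fix $\delta>0$ such that $\pm\delta$ are not among these limits, $T'$ has no zero in $0<|z|\le\delta$, and $|T|\le1/2$ for $|z|\le\delta$. Then $T'(-\delta)>0>T'(\delta)$. Let $D$ be the closed half-disc $\{|z|\le\delta\}\cap\overline\HH$, let $\Gamma$ be its circular arc, and put
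\[
\psi(z)=\rho^{1-2n}\big(F(t+\ell z)-F(t)\big).
\]
By (E4) and \eqref{scales}, the contribution of $E$ to $\psi$ on $D$ is $O(\rho^{1-2n}+\ell/\rho)$. On $\Gamma$ we have $\dist(t+\ell z,B)\ge c\ell$ for some fixed $c>0$. So the contribution of $E$ to $\psi'$ on $\Gamma$ is $O(\ell/\rho+\ell^{1/2}\rho^{1-2n})$. Therefore
\begin{equation}\label{psiconv}
\psi\to T\ \text{ uniformly on }D,\qquad \psi'\to T'\ \text{ uniformly on }\Gamma .
\end{equation}

\emph{Step 3: a large critical value.} We claim that $\psi'$ eventually has a zero in $D$. If it has none, then by (E1) the function $\psi'/|\psi'|$ extends continuously to $D$, with values $\pm1$ at the points where $t+\ell z\in B$. Its winding number along $\partial D$ is then $0$.

We now compute this winding number. On the segment from $-\delta$ to $\delta$ we have $\im\psi'\ge0$ by (E2), so the argument stays in $[0,\pi]$. By \eqref{psiconv}, it starts at $o(1)$ and ends at $\pi+o(1)$. Let $k\ge1$ be the order of the zero of $T'$ at $0$. By the argument principle and symmetry, the argument of $T'$ increases by $k\pi$ along $\Gamma$. That of $\psi'$ increases by $k\pi+o(1)$. The total is $(k+1)\pi+o(1)\ne0$, which proves the claim.

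Let $z\in D$ be a zero of $\psi'$. The point $t+\ell z$ is a zero of $F'$, and it lies in $\Omega$ by (E1) and (E2). By \eqref{psiconv},
\[
M(Q)\ge|F(t+\ell z)|\ge\rho^{2n-1}\big(1-|\psi(z)|\big)\ge\rho^{2n-1}\big(\tfrac12-o(1)\big)\to\infty .
\]
This contradicts the boundedness of $M(Q)$.
\end{proof}

\subsection{The scaling flow and completion of the proof}
\begin{proposition}\label{prop:alpha}
There is a real analytic diffeomorphism $\alpha$ of $\kV$ onto itself such that $\alpha(Q+c)=\alpha(Q)+c$ for constants $c$, and $F_Q\sim L_{\alpha(Q)}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the flow.} By Lemma~\ref{lem:count}, we may apply \eqref{division} on $\Omega$ to write
\begin{equation}\label{euler}
F_Q=W_Q+v_QF_Q',\qquad W_Q\in\kV .
\end{equation}
Let $\Phi_t$ be the flow of the analytic vector field $\dot Q=W_Q$. Along a complex solution of $\dot m=v_Q(m)$, with $Q$ moving by this flow, \eqref{euler} gives
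\[
\frac d{dt}F_Q(m)=F_Q(m),\qquad \frac d{dt}F_Q'(m)=\big(1-v_Q'(m)\big)F_Q'(m).
\]
So a solution starting at a critical point remains critical, and its critical value is multiplied by $e^t$. By Lemma~\ref{lem:count}, it exists as long as $\Phi_tQ$ does. Using both directions of time, we obtain
\[
M(\Phi_tQ)=e^tM(Q).
\]
By Proposition~\ref{prop:proper}, $\Phi_t$ is defined for all $t\in\R$. By that proposition and Lemma~\ref{lem:zero}, the sets $U_\varepsilon=\{M<\varepsilon\}$ form a basis of neighborhoods of $0$. Also $\Phi_tU_\varepsilon=U_{e^t\varepsilon}$. Finally, the real family $f_{t,Q}=e^tF_{\Phi_{-t}Q}$ satisfies $\partial_tf=v_{\Phi_{-t}Q}f'$. Lemma~\ref{lem:flow} gives, for each $t\ge0$,
\begin{equation}\label{scaleF}
F_Q\sim e^tF_{\Phi_{-t}Q}.
\end{equation}

\emph{Step 2: the local normal form.} We recall the usual argument. Put $E_s=(1-s)E+sm^{2n}$. On a small disc around $0$, the function $E_s'/m^{2n-1}$ has no zero for $s\in[0,1]$. For small $Q$, $(E_s+Q)'$ therefore has $2n-1$ zeros in a slightly smaller disc. There \eqref{division} gives
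\[
E-m^{2n}=\widetilde W_{s,Q}+\tilde v_{s,Q}\,(E_s+Q)',\qquad\widetilde W_{s,Q}\in\kV .
\]
The left side is $O(m^{2n})$, so $\widetilde W_{s,0}=0$ and $\tilde v_{s,0}(0)=0$. Hence the flow of the system $dQ/ds=\widetilde W_{s,Q}$, $dm/ds=\tilde v_{s,Q}(m)$ fixes $(0,0)$ and exists near this point up to $s=1$. It conserves $(E_s+Q)(m)$. Writing its time one map as $(\alpha_0(Q),x_0(Q,m))$, we get
\begin{equation}\label{local}
F_Q(m)=L_{\alpha_0(Q)}(x_0(Q,m))
\end{equation}
for small $Q$ and for $m$ in a fixed disc $D_0$ around $0$. Here $\alpha_0$ is an analytic diffeomorphism between neighborhoods of $0$ in $\kV$. It commutes with adding small constants, because $\widetilde W$ does not depend on the constant term of $Q$. The map $x_0(Q,\cdot)$ is holomorphic and injective, and it is real with positive derivative on $D_0\cap\R$.

As $Q\to0$, all complex critical points of $F_Q$ and of $L_{\alpha_0(Q)}$ tend to $0$. Fix $\varepsilon$ so small that, for $Q\in U_\varepsilon$, \eqref{local} holds and these points lie in $D_0$ and in $x_0(Q,D_0)$ respectively. Then $F_Q\sim L_{\alpha_0(Q)}$ over $U_\varepsilon$.

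\emph{Step 3: $\alpha_0$ linearizes the flow.} Let $Q\in U_\varepsilon$ and $A=\alpha_0(Q)$. Let a dot denote the derivative with respect to $Q$ in the direction $W_Q$. From \eqref{local} and \eqref{euler},
\[
\dot A(x_0)+L_A'(x_0)\,\dot x_0=W_Q=L_A(x_0)-v_Q\,L_A'(x_0)\,\partial_mx_0 .
\]
So $(L_A-\dot A)/L_A'$ is holomorphic on $x_0(Q,D_0)$, which contains all zeros of $L_A'$. Since $\deg\dot A\le2n-2$, the polynomial $\dot A$ is the remainder of $L_A$ on division by $L_A'$. Thus
\[
\dot A=L_A-\frac x{2n}L_A'=A-\frac x{2n}A' .
\]
The flow of this linear equation is $(\Psi_tA)(x)=e^tA(e^{-t/(2n)}x)$. It multiplies the coefficient of $x^j$ by $e^{t(1-j/(2n))}$, and
\begin{equation}\label{scaleL}
e^tL_A(x)=L_{\Psi_tA}(e^{t/(2n)}x).
\end{equation}
Since $\Phi_{-t}U_\varepsilon\subset U_\varepsilon$, we have $\alpha_0\circ\Phi_{-t}=\Psi_{-t}\circ\alpha_0$ on $U_\varepsilon$ for $t\ge0$.

\emph{Step 4: extension to $\kV$.} For $t\ge0$ define
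\[
\alpha=\Psi_t\circ\alpha_0\circ\Phi_{-t}\qquad\text{on }U_{e^t\varepsilon}.
\]
By Step 3 these definitions agree on overlaps. Each is an analytic diffeomorphism onto $\Psi_t\alpha_0(U_\varepsilon)$. The domains increase to $\kV$. So do the images, because all exponents $1-j/(2n)$ are positive. Hence $\alpha$ is an analytic diffeomorphism of $\kV$ onto itself. The identity $\alpha(Q+c)=\alpha(Q)+c$ holds for small $(Q,c)$, and so everywhere by analyticity. By \eqref{scaleF}, Step 2 and \eqref{scaleL}, over $U_{e^t\varepsilon}$ we have
\[
F_Q\sim e^tF_{\Phi_{-t}Q}\sim e^tL_{\alpha_0(\Phi_{-t}Q)}\sim L_{\alpha(Q)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landau}]
It suffices to treat $d=2n-1$, since the even case follows by restriction to $\theta_{2n-1}=0$. With the notation \eqref{split}, define the $a_j$ by
\[
A_\theta=\alpha(\chi_\kappa(Q_\theta))=\sum_{j=0}^{2n-2}a_j(\theta)x^j .
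\]
The map $\theta\mapsto(\kappa,Q_\theta)$, with $Q_\theta$ taken modulo constants, is an affine isomorphism onto $\R\times(\kV/\R)$. Both $\chi_\kappa$ and $\alpha$ commute with adding constants, so they induce diffeomorphisms modulo constants. This proves (b).

Propositions~\ref{prop:moser} and~\ref{prop:alpha} give $-\phi_\theta\sim L_{A_\theta}$. In particular, the two functions have the same number of real critical points and the same successive critical values. Both increase as one moves away from the core, and $L_{A_\theta}$ increases to $+\infty$. By inverting $L_{A_\theta}$ on its intervals of monotonicity, we obtain a unique increasing continuous function $x(\theta,\cdot)$ on $(-1,1)$ that matches the critical points in order and satisfies \eqref{normalform}. This gives (a).

By uniqueness, $x$ coincides with the local maps in the definition of $\sim$. So it is smooth, with $\partial_mx>0$, near every $(\theta,m)$ with $m$ in the core. If $m$ is outside the core of $-\phi_\theta$, then $x(\theta,m)$ is outside the core of $L_{A_\theta}$, on the same side. The implicit function theorem gives a smooth local solution of \eqref{normalform} with positive derivative in $m$. By tameness it stays on that side of the core, so it equals $x$.
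\end{proof}

\section{Fluctuation of the magnetization and maximum likelihood estimators}\label{sec:fluct}
Once the type is known, the limit laws below are instances of the general theory in \cite{EN78,ENR80,CR}. What Theorem~\ref{thm:phase} adds is the exact list of cases that occur. We include the short proofs.

\subsection{Magnetization fluctuations}
For $\theta\in\kS_\bk$ with maximizers $m_1<\dots<m_r$, put
\[
c_i=-\frac{\phi_\theta^{(2k_i)}(m_i)}{(2k_i)!}>0,\qquad k_*=\max_ik_i ,
\]
and let $Y_i$ have density proportional to $\exp(-c_ix^{2k_i})$.

\begin{theorem}[Magnetization limit laws]\label{thm:magn}
Let $\theta\in\kS_\bk$. Under $\mu_{N,\theta}$,
\[
m_N\Rightarrow\sum_{i=1}^rw_i\delta_{m_i},\qquad
w_i\ \propto\ \mathbf 1_{k_i=k_*}\,(1-m_i^2)^{-1/2}\,c_i^{-1/(2k_*)} .
\]
For each $i$ and all small $\delta>0$, conditionally on $|m_N-m_i|<\delta$, we have $N^{1/(2k_i)}(m_N-m_i)\Rightarrow Y_i$.
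\end{theorem}

\begin{proof}
The number of spin configurations with magnetization $m$ is at most $e^{-NI(m)}$. By Stirling's formula, it equals
\[
(1+o(1))\sqrt{\frac{2}{\pi N(1-m^2)}}\;e^{-NI(m)},
\]
uniformly over attainable $m$ in compact subsets of $(-1,1)$. For small $\delta$ there is $c>0$ such that $p(\theta)-\phi_\theta(m)\ge c(m-m_i)^{2k_i}$ when $|m-m_i|<\delta$, and $p(\theta)-\phi_\theta\ge c$ outside these windows. The attainable values of $X_{N,i}=N^{1/(2k_i)}(m_N-m_i)$ have spacing $2N^{1/(2k_i)-1}$. For continuous $f$ of at most exponential growth, dominated convergence of Riemann sums gives
\begin{multline}\label{laplace}
e^{-Np(\theta)}Z_N(\theta)\,\mathbb E\big[f(X_{N,i});\,|m_N-m_i|<\delta\big]\\
=\frac{N^{1/2-1/(2k_i)}}{\sqrt{2\pi(1-m_i^2)}}\left(\int_\R f(x)e^{-c_ix^{2k_i}}dx+o(1)\right).
\end{multline}
The complement of the windows contributes at most $(N+1)e^{-cN}$ to $e^{-Np(\theta)}Z_N(\theta)$. Taking $f=1$ gives the weights, and taking ratios gives the conditional limits.
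\end{proof}

\subsection{One-parameter maximum likelihood estimators}
Suppose that one sample $\sigma$ is observed and that all couplings except $\theta_j$ are known. The estimator $\widehat\theta_j$ is the value of $\theta_j$ at which the mean of $m_N^j$ equals its observed value. For $N\ge2$ this mean is strictly increasing in $\theta_j$. So $\widehat\theta_j$ is well defined unless $m_N^j$ takes its smallest or largest possible value, in which case we define it arbitrarily.

\begin{theorem}[Estimator limits in a single phase]\label{thm:mle}
Let $1\le k\le n$ and $\theta\in\kS_{(k)}$, with maximizer $m_1$. Assume that $j=1$ or $m_1\ne0$, and put $b=m_1^{j-1}$, with $b=1$ if $j=1$. Let $\xi(s)$ be the mean of the density proportional to $\exp(-c_1x^{2k}+sx)$. Then
\[
N^{1-1/(2k)}(\widehat\theta_j-\theta_j)\Rightarrow b^{-1}\xi^{-1}(Y_1).
\]
\end{theorem}

\begin{proof}
The function $\xi$ is an increasing bijection of $\R$. By Theorem~\ref{thm:magn} and the assumption on $m_1$, the extreme values of $m_N^j$ have probability tending to $0$. Put $T_N=N^{1/(2k)}(m_N^j-m_1^j)/j$. Then $T_N\Rightarrow bY_1$. Since $|T_N|\le|X_{N,1}|\le2\sqrt N$, the estimates in the preceding proof show that each exponential moment of $T_N$ is bounded in $N$.

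Adding $tN^{1/(2k)-1}$ to $\theta_j$ tilts the Gibbs measure by $e^{tT_N}$. By monotonicity, outside the exceptional event, $N^{1-1/(2k)}(\widehat\theta_j-\theta_j)\le t$ holds if and only if
\[
T_N\le\frac{\mathbb E[T_Ne^{tT_N}]}{\mathbb E[e^{tT_N}]} .
\]
The right side converges to $b\,\xi(tb)$. The probability of this event therefore converges to $\mathbb P\{bY_1\le b\,\xi(tb)\}=\mathbb P\{b^{-1}\xi^{-1}(Y_1)\le t\}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGV} V.~I. Arnold, S.~M. Gusein-Zade and A.~N. Varchenko. \emph{Singularities of Differentiable Maps}, Vol.~I. Birkh\"auser, 1985.

\bibitem{CD} V.~H. Can and V.~T. Dang. Phase diagram and fluctuations in the cubic mean field Ising model. arXiv:2610.25653, 2026.

\bibitem{CR} V.~H. Can and A. R\"ollin. Mean-field spin models -- Fluctuation of the magnetization and maximum likelihood estimator. arXiv:2312.07313.

\bibitem{CG91} F. Comets and B. Gidas. Asymptotics of maximum likelihood estimators for the Curie--Weiss model. \emph{Ann. Statist.} 19 (1991).

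\bibitem{CMO24} P. Contucci, E. Mingione and G. Osabutey. Limit theorems for the cubic mean-field Ising model. \emph{Ann. Henri Poincar\'e} 25 (2024). arXiv:2303.14578.

\bibitem{E85} R.~S. Ellis. \emph{Entropy, Large Deviations, and Statistical Mechanics}. Springer, 1985.

\bibitem{EN78} R.~S. Ellis and C.~M. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. \emph{Z. Wahrsch. Verw. Gebiete} 44 (1978).

\bibitem{ENR80} R.~S. Ellis, C.~M. Newman and J.~S. Rosen. Limit theorems for sums of dependent random variables occurring in statistical mechanics II. \emph{Z. Wahrsch. Verw. Gebiete} 51 (1980).

\bibitem{G75} R.~B. Griffiths. Phase diagrams and higher-order critical points. \emph{Phys. Rev. B} 12 (1975).

\bibitem{KS} S. Karlin and W.~J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

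\bibitem{KM} C. K\"ulske and D. Mei{\ss}ner. Stable and metastable phases for the Curie--Weiss--Potts model in vector-valued fields via singularity theory. arXiv:2005.01405, 2020.

\bibitem{L74} E. Looijenga. The complement of the bifurcation variety of a simple singularity. \emph{Invent. Math.} 23 (1974).

\bibitem{MSS} V. Magron, M. Safey El Din and M. Schweighofer. Algorithms for weighted sum of squares decomposition of non-negative univariate polynomials. \emph{J. Symbolic Comput.} 93 (2019).

\bibitem{MSB21} S. Mukherjee, J. Son and B.~B. Bhattacharya. Fluctuations of the magnetization in the $p$-spin Curie--Weiss model. \emph{Comm. Math. Phys.} 387 (2021).

\bibitem{MSB25} S. Mukherjee, J. Son and B.~B. Bhattacharya. Phase transitions of the maximum likelihood estimates in the $p$-spin Curie--Weiss model. arXiv:2005.03631.

\bibitem{O24} G. Osabutey. Phase properties of the mean-field Ising model with three-spin interaction. 2024.

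\bibitem{Sh} B. Shapiro. Discriminants of convex curves are homeomorphic. \emph{Proc. Amer. Math. Soc.} 126 (1998), 1923--1930.
\end{thebibliography}

\end{document}
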